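# THE PRICE OF ENDOGENOUS SOURCE REPLACEMENT IN ONLINE MULTI-SOURCE TRANSFER LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online transfer methods aggregate a target-only predictor with one predictor for each of $m$ sources, whose data snapshots are replaced from time to time. Against the best ranking of the snapshots in hindsight, existing guarantees charge $\log m$ per replacement. We show that unpredictable replacements alone do not justify this charge. What matters is the directed information $I$ that the data stream carries about which source is replaced next. For every law of the replacement schedule, the minimax log-loss regret over $K$ phases is of order $I+K+\log m$, with coefficient one on $I$. We propose Schedule-Forecast Aggregation (SFA), which attains this rate without advance notice of replacements. Its regret is $\tilde O(K+m+mI)$ if it evaluates only three predictors per round, and $\tilde O(\sqrt{T(K+m+mI)})$ over $T$ rounds if it evaluates only one. Both rates are optimal up to logarithmic factors.

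## 1 INTRODUCTION

An online transfer learner must keep deciding which sources to trust. Adaptive Multi-Source Transfer Learning (AMTL; Anonymous, 2026) fits one predictor to each current source snapshot and aggregates these predictors by a structured form of fixed share (Herbster & Warmuth, 1998). Its path bound charges at least $\log m$ whenever the comparator moves to a new source. Its statistical analysis assumes exogenous source changes, but its path bound gains nothing from exogeneity.

When each snapshot has its own reliability, a natural comparator ranks the snapshots and follows the best one present. This is the ranking regret of Kleinberg et al. (2010). The closest earlier work is that of Shayestehmanesh et al. (2019), in which experts leave but never arrive. They show that a logarithmic factor in the number of experts is necessary if the order of departure is unknown, and disappears if it is known. Mourtada & Maillard (2017) treat arrivals. Mortal bandits allow both arrivals and departures, but assume stochastic rewards (Chakrabarti et al., 2008; Tracà et al., 2019). Work on adversarial losses with random availability redraws the available set independently in every round (Kanade et al., 2009; Saha et al., 2020), which excludes persistent snapshots.

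The lower bound for an unknown order removes the expert that has just performed best. Its schedule is therefore both unpredictable and tied to the losses. These properties need not occur together. A hospital may refresh its records for administrative reasons that nobody can foresee and that have nothing to do with recent performance. Which of the two properties does the learner pay for?

We show that only the second matters. Our main results are the following.

- A characterization of the minimax regret, for every schedule law, by the directed information (Massey, 1990) from the stream to the schedule. An exogenous replacement costs $O(1)$, however unpredictable it is.
- Algorithms that evaluate three predictors, or one, per round. For exogenous schedules and $K\ge m$, they improve the best guarantees known to us by factors of $m$ and $\sqrt m$, up to logarithms. The proof replaces the hindsight comparator by a random path that does not look ahead and uses few distinct states at each time scale.
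- Matching lower bounds, and a proof that no choice of transition matrices lets AMTL's update attain the optimal rate.

## 2 PROBLEM FORMULATION

The state set is $\mathcal S=\{\mathrm R,\mathrm T_1,\dots,\mathrm T_m\}$, where $\mathrm R$ is the target-only state. Let $M=m+1$. In round $t$, state $s$ offers a predictor $p_{s,t}$ with values in $[\epsilon,1-\epsilon]$, where $0<\epsilon<1/2$. Its average log loss on the target batch is $\ell_{s,t}=\ell_t(p_{s,t})\in[0,B]$, with $B=-\log\epsilon$. The predictors may be fitted in any way. For all weights $w$, concavity of the geometric mean gives (Anonymous, 2026, Eq. (12))

$$\ell_t\Big(\sum_s w(s)p_{s,t}\Big)\le-\log\sum_s w(s)e^{-\ell_{s,t}}.\tag{1}$$

The $T$ rounds are divided into $K$ phases, and one source replaces its snapshot between consecutive phases. Phases may be empty, which allows simultaneous replacements. Phase $k$ has three parts.

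1. *Record.* The learner receives a record $O_k$ from a finite set. For $k\ge2$, it names the source just replaced. It may also contain side information, such as unreliable warnings.
2. *Prediction.* In each round, the learner evaluates some predictors and predicts the batch. A learner limited to one evaluation must follow the predictor it evaluates.
3. *Feedback.* After each prediction, the labels reveal the losses of the evaluated predictors.

A *ranking* orders all snapshots together with the target-only predictor. Its *leader* $z_k$ is the state holding the highest-ranked of those present in phase $k$. Let $\mathcal P$ be the set of leader paths, which depends on $O_{1:K}$. Let $L_k(s)$ be the total loss of state $s$ in phase $k$. The regret is

$$\mathrm{Reg}=\sum_{t=1}^T\ell_t(p_t)-\min_{z\in\mathcal P}\sum_{k=1}^K L_k(z_k).$$

The *stream* consists of the phase lengths, predictions and labels. An *environment* is any joint law of the stream and the records, independent of the learner's random draws. Let $\mathcal F_k$ be generated by the records and the stream through phase $k$, with $\mathcal F_0$ trivial.

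The learner has a model $\mu$ of the records, specified by kernels $\mu(\cdot\mid O_{1:k})$. It has no model of the stream. Define

$$I=\sum_{k=1}^{K-1}I_k,\qquad I_k=\mathbb E\,\mathrm{KL}\big(\Pr(O_{k+1}\in\cdot\mid\mathcal F_k)\,\big\|\,\mu(\cdot\mid O_{1:k})\big).\tag{2}$$

If $\mu$ is the true law $P_O$ of the records, then $I$ is the directed information from the stream to the schedule. We call the schedule *exogenous* when this information is zero. The losses may then still depend arbitrarily on past replacements. An incorrect model increases $I$ by at most $\mathrm{KL}(P_O\|\mu)$.

**Example 1.** Suppose each replacement affects a uniformly random source. Ranking the snapshots in order of retirement gives a leader that is always the next source to be replaced. Every sequential prior assigns this path an expected code length of at least $(K-1)\log m$. A bound that charges each path its code length therefore cannot give smaller regret. Nevertheless, Theorem 1 gives regret $O(K+\log m)$ if the schedule is exogenous.

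## 3 THE SFA METHOD

Section 3.1 defines SFA-All, which evaluates every predictor. Sections 3.2 and 3.3 define SFA-3 and SFA-1, which evaluate three predictors and one predictor per round.

### 3.1 Aggregation of All Predictors

SFA-All starts phase $k$ with the weights

$$w(s)\propto\mathbb E_\mu\Big[\sum_{z\in\mathcal P:\,z_k=s}\exp\Big(-\sum_{i<k}L_i(z_i)\Big)\,\Big|\,O_{1:k}\Big].\tag{3}$$

The expectation is over future records, with the observed losses held fixed. Within the phase, it predicts with the weighted average of the predictors. After each round, it multiplies $w(s)$ by $e^{-\ell_{s,t}}$ and normalizes. Averaging a potential over possible futures follows Rakhlin et al. (2012).

### 3.2 Forecast Ranks

Let $H=\lceil\log_2K\rceil$. For $h=0,\dots,H$, divide the phases into consecutive *blocks* of length $2^h$, the last possibly shorter. The blocks form a tree. Write $v^+$ for the parent of block $v$, with $v^+=v$ at the root.

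A state is *stable* on a block if it is not replaced between two phases of that block. Let $C_v$ be the set of states stable on $v$ but not on $v^+$. At the root, let $C_v$ contain all stable states. For each $k$, the sets $C_v$ with $v\ni k$ partition $\mathcal S$. Moreover, $|C_v|\le n_v$, where $n_v=2^h$ at level $h<H$ and $n_v=M$ at the root.

The algorithm uses the model only through the forecasts

$$f^v_k(s)=\mu(s\in C_v\mid O_{1:k}),\qquad\text{which satisfy}\qquad\sum_s f^v_k(s)\le n_v.$$

It draws one independent $\mathrm{Exp}(1)$ clock $\xi_{v,s}$ for each block and state. In phase $k$, each block $v\ni k$ sorts the states by increasing $\xi_{v,s}/f^v_k(s)$. Let $\rho_k(s)$ be the best position of $s$ in these $H+1$ lists.

The algorithm also keeps a move-to-front list of the states (Sleator & Tarjan, 1985). The *index* $\Delta_k(s)$ is the smaller of $\rho_k(s)$ and the position of $s$ in this list.

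### 3.3 Aggregation with Few Evaluations

Set $\Lambda=4\log(2KMT)$ and $\lambda=100\Lambda^6$. For an upper bound $\iota\ge I$, let $\Xi=K+M+M\iota$. The remaining parameters are

$$\text{SFA-3: }\ \eta=\frac1{200\lambda\Lambda^3},\ \ \kappa=\frac12;\qquad\text{SFA-1: }\ \eta=\sqrt{\Xi/T},\ \ \kappa=3\lambda\eta\Lambda^3.$$

We assume $\kappa\le1/2$, since otherwise the bound for SFA-1 is trivial. Write $x_t(s)=\ell_{s,t}/B$.

**Algorithm 1** Phase $k$ of SFA-3 and SFA-1

1. Draw independent $E_s\sim\mathrm{Exp}(1)$. Set $U_s=1+\Delta_k(s)E_s$ and $Z=\sum_s1/U_s$. If $Z>3\Lambda^3$, reset every $U_s$ to $M$ and $Z$ to $1$.
2. Set $\eta_s=\eta/U_s$ and $\omega(s)=1/M$.
3. In each round $t$ of the phase:
   - Set $w_t(s)\propto\eta_s\omega(s)$ and $q_t(s)=(1-\kappa)w_t(s)+\kappa/(ZU_s)$. Draw $s_t\sim q_t$.
   - SFA-1 follows $s_t$ and sets $c_t=0$. SFA-3 independently draws $s'_t,s''_t\sim w_t$, averages their predictors, and sets $c_t=x_t(s'_t)$.
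   - Compute $\hat x_t(s)=(x_t(s)-c_t)\mathbf 1\{s_t=s\}/q_t(s)$, then $\tilde x_t(s)=\hat x_t(s)-\lambda\eta_s\hat x_t(s)^2$ and $\bar x_t=\sum_sw_t(s)\tilde x_t(s)$.
   - Multiply each $\omega(s)$ by $1+\eta_s(\bar x_t-\tilde x_t(s))$.
4. With sums over the phase, compute
$$\hat h(s)=\sum_t\big(c_t+\hat x_t(s)\big)+\frac{\lambda\Lambda}{\eta_s},\qquad r(s)=\eta_s\sum_t\hat x_t(s)^2+\frac\Lambda{\eta_s}.$$
5. *Flag* every $s$ with $\hat h(s)-r(s)\le\min_{s'}\{\hat h(s')+r(s')\}$. Move the flagged states to the front of the list.

The weight update is Prod with multiple learning rates (Gaillard et al., 2014). The averaged prediction, centered estimates and variance bonus come from Saad & Blanchard (2023). Unequal guarantees for different arms appear in Lattimore (2015), and exponential perturbations in Kalai & Vempala (2005). Here the perturbations act on the learning rates. They bound the regret to a state by its index times its chance of being flagged.

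## 4 THEORY

### 4.1 Upper Bounds

**Theorem 1 (Information bound).** *In every environment, SFA-All satisfies*

$$\mathbb E\,\mathrm{Reg}\le I+K\log8+\log M.$$

*If $I=0$, then $\mathrm{Reg}\le K\log8+\log(M/\delta)$ with probability at least $1-\delta$.*

The proof turns any regret beyond $K\log8+\log M$ into winnings from bets against $\mu$. Directed information limits such winnings, as in Permuter et al. (2011).

**Theorem 2 (Few evaluations).** *There is an absolute constant $C$ such that, in every environment with $I\le\iota$,*

$$\text{SFA-3: }\ \mathbb E\,\mathrm{Reg}\le CB\Lambda^{21}\,\Xi,\qquad\text{SFA-1: }\ \mathbb E\,\mathrm{Reg}\le CB\Lambda^{12}\sqrt{T\Xi}.$$

SFA-3 does not use $\iota$, so its bound holds with $\iota=I$.

The schedule law may also be learned. Suppose the replaced sources are drawn independently of the past, with fixed unknown probabilities. Taking $\mu$ to be Laplace's add-one rule gives $I\le\log\binom{K+m-2}{m-1}$. The three bounds become $O(K+m)$, $\tilde O(K+m^2)$ and $\tilde O(\sqrt{T(K+m^2)})$.

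### 4.2 Lower Bounds

**Theorem 3 (Optimality).** *Let $m\ge2$, and suppose the records name only the replaced sources.*

*(a) Let $\mu$ be any schedule law, and let $\iota$ lie between zero and its entropy. For every learner, the supremum of $\mathbb E\,\mathrm{Reg}$ over horizons and environments with $I\le\iota$ is at least*
$$\max\{\iota,\ (K-1)\log2+\log M\}.$$

*(b) Let $\mu$ be uniform and $0\le\iota\le(K-1)\log m$. Set $P=1+\lfloor\iota/\log m\rfloor$, and let $T\ge K+mP$. Over environments with $I\le\iota$, the minimax expected regret is at least $c_\epsilon(K+mP)$ with three evaluations per round. With one evaluation, it is at least $c_\epsilon\sqrt{T(K+mP)}$. Here $c_\epsilon>0$ depends only on $\epsilon$.*

Retuning AMTL does not achieve Theorem 1, even if the schedule is known.

**Proposition 1 (Transitions are insufficient).** *Let $m\ge3$, and let every replacement affect source $m$. Consider exponential reweighting with rate one, followed in each round by an arbitrary transition matrix $Q_t$. The matrices may depend on the schedule and the phase lengths, but not on the losses. Some environment with $I=0$ forces*

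$$\mathbb E\,\mathrm{Reg}\ge\lfloor K/2\rfloor\,(\log m-\log\log m-C_\epsilon),$$

*where $C_\epsilon$ depends only on $\epsilon$.*

## 5 COMPARISON WITH BASELINES

Table 1 compares SFA with restarting a standard algorithm after each replacement. The restarted algorithms are exponential weights, the algorithm of Saad & Blanchard (2023), and Exp3 (Auer et al., 2002). We know of no better earlier guarantees for unannounced replacements with arbitrary losses.

Table 1: Orders of regret for fixed $\epsilon$. The last two rows omit logarithmic factors.

| Evaluations per round | Restarting | SFA, exogenous schedule | SFA, general schedule |
|---|---|---|---|
| All | $K\log m$ | $K+\log m$ | $K+\log m+I$ |
| Three | $Km$ | $K+m$ | $K+m+mI$ |
| One | $\sqrt{TKm}$ | $\sqrt{T(K+m)}$ | $\sqrt{T(K+m+mI)}$ |

## 6 CONCLUSION

An exogenous replacement costs a constant when all predictors are evaluated, and a polylogarithmic amount when three are. Beyond this, the learner pays for what the stream reveals about future replacements and for errors in its schedule model.

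The results are theoretical and have three limitations. SFA-All sums over exponentially many paths. SFA-3 and SFA-1 run in polynomial time given the forecasts, but their logarithmic exponents are large and unoptimized. Finally, phase lengths belong to the stream, so anything that unannounced timing reveals about the next replacement counts toward $I$.

## REFERENCES

Anonymous. Online multi-source transfer learning under shifting source reliability. Submitted to ICLR 2027, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

D. Chakrabarti, R. Kumar, F. Radlinski, and E. Upfal. Mortal multi-armed bandits. In *NeurIPS*, 2008.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014.

R. Graham, A. Yao, and F. Yao. Information bounds are weak in the shortest distance problem. *Journal of the ACM*, 27(3), 1980.

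M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

V. Kanade, H. B. McMahan, and B. Bryan. Sleeping experts and bandits with stochastic action availability and adversarial rewards. In *AISTATS*, 2009.

R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80, 2010.

T. Lattimore. The Pareto regret frontier for bandits. In *NeurIPS*, 2015.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

J. Massey. Causality, feedback and directed information. In *ISITA*, 1990.

J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. In *ALT*, 2017.

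H. Permuter, Y.-H. Kim, and T. Weissman. Interpretations of directed information in portfolio theory, data compression, and hypothesis testing. *IEEE Transactions on Information Theory*, 57(6), 2011.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NeurIPS*, 2012.

E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. In *ALT*, 2023.

A. Saha, P. Gaillard, and M. Valko. Improved sleeping bandits with stochastic action sets and adversarial rewards. In *ICML*, 2020.

H. Shayestehmanesh, S. Azami, and N. Mehta. Dying experts: Efficient algorithms with optimal regret bounds. In *NeurIPS*, 2019.

D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2), 1985.

S. Tracà, C. Rudin, and W. Yan. Reducing exploration of dying arms in mortal bandits. In *UAI*, 2019.

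## A TECHNICAL LEMMAS AND PROOFS

### A.1 Standard inequalities

Throughout, $\Lambda\ge\max\{5,\ H+2,\ 1+\log(1+M)\}$. We use three facts.

**(F1)** Suppose that, given $\mathcal F_k$, the variable $\varphi>0$ is a function of $O_{k+1}$ with mean one under $\mu(\cdot\mid O_{1:k})$. Then $\mathbb E\log\varphi\le I_k$. This is Jensen's inequality for $\varphi\,\mu(O_{k+1}\mid O_{1:k})/\Pr(O_{k+1}\mid\mathcal F_k)$.

**(F2)** A sum of independent $[0,1]$ variables with total mean at most $x$ exceeds $2x+\Lambda$ with probability at most $e^{-\Lambda}$. Indeed, its exponential has mean at most $e^{(e-1)x}$.

**(F3)** Integrating Ville's maximal inequality shows that a $[0,1]$-valued martingale started at $x$ has expected maximum at most
$$x+x\log(1/x)\le\Lambda x+e^{-\Lambda}.$$

### A.2 Proof of Theorem 1

We first show that $|\mathcal P|\le M8^K$, using Fredman's counting argument for set maxima (see Graham et al., 1980). Give the ranked objects distinct scores, higher for better ranks. The leader path is the unique path of largest total score. The total score depends only on how many phases each object is used. Hence two leader paths with the same usage counts coincide.

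Among the objects present throughout, only the best can lead, and there are at most $M$ choices for it. At most $2K-2$ other objects ever arrive or leave. For each choice, there are at most $\binom{3K-2}{K}\le8^K$ count vectors.

Now define

$$\Phi_k^-=\mathbb E_\mu\Big[\sum_{z\in\mathcal P}e^{-\sum_{i<k}L_i(z_i)}\,\Big|\,O_{1:k}\Big],\qquad\Phi_k^+=\mathbb E_\mu\Big[\sum_{z\in\mathcal P}e^{-\sum_{i\le k}L_i(z_i)}\,\Big|\,O_{1:k}\Big],$$

again with the observed losses fixed. By (1) and (3), the learner's loss in phase $k$ is at most $\log(\Phi_k^-/\Phi_k^+)$. Also $\Phi_1^-\le M8^K$, and $-\log\Phi_K^+$ is at most the loss of the best leader path. Therefore

$$\mathrm{Reg}\le\log(M8^K)+\sum_{k<K}\log\frac{\Phi_{k+1}^-}{\Phi_k^+}.$$

By the tower property under $\mu$, each ratio satisfies the hypothesis of (F1). This proves the first claim. If $I=0$, the product of the ratios has mean one, and Markov's inequality gives the second. □

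### A.3 A path that does not look ahead

A *spell* $(v,s,u)$ consists of a block $v$, a state $s$ and a price $u\ge0$. A family of spells *covers* a path $y\in\mathcal S^K$ if two conditions hold.

- Each phase $k$ can be assigned a spell with $k\in v$, $s=y_k$ and $\rho_k(s)\le u$.
- Each phase lies in the blocks of at most $11\Lambda^4$ spells.

**Lemma 1 (Shadow path).** *There are a path $y$ and an event $\mathcal G$, determined by the environment and the clocks, such that*

$$\mathbb E\sum_kL_k(y_k)=\mathbb E\min_{z\in\mathcal P}\sum_kL_k(z_k),\qquad\Pr(\mathcal G^c)\le1/T.$$

*On $\mathcal G$, the path has a cover whose total price $\Pi$ satisfies $\mathbb E[\Pi\mathbf 1_{\mathcal G}]\le C\Lambda^5(K+M+MI)$.*

*Proof.* **Step 1: construction.** Fix a best ranking in hindsight, with leader path $z$. Let $e_v$ be the state of $C_v$ that is ranked highest during $v$, or a null symbol if $C_v$ is empty. If $k\in v$ and $z_k\in C_v$, then $z_k=e_v$. Define

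$$g^v_k(s)=\Pr(e_v=s\mid\mathcal F_k),\qquad\alpha_k(v,s)=\Pr(z_k=s,\ s\in C_v\mid\mathcal F_k)\quad(v\ni k).$$

Each $g^v_k(s)$ is a martingale in $k$, and $\sum_sg^v_k(s)\le1$. The numbers $\alpha_k(v,s)$ sum to one and satisfy $\alpha_k(v,s)\le g^v_k(s)$.

Let $(v_k,y_k)$ minimize $\xi_{v,s}/\alpha_k(v,s)$. This is sampling by shared exponential clocks, as in Li & El Gamal (2018). Given the environment, the minimizer has law $\alpha_k$ and the minimum is $\mathrm{Exp}(1)$. Since $L_k$ is $\mathcal F_k$-measurable, $\mathbb EL_k(y_k)=\mathbb EL_k(z_k)$.

**Step 2: each block uses few states.** Fix $v$ and set $\Gamma_k=\sum_s\max_{i\le k}g^v_i(s)$. This process starts at most at one and has increments at most one. For every stopping time $\sigma$, (F3) and concavity give

$$\mathbb E[\Gamma_K-\Gamma_\sigma\mid\mathcal F_\sigma]\le1+\log M\le\Lambda.$$

After first exceeding $4i\Lambda$, the process therefore exceeds $4(i+1)\Lambda$ with conditional probability at most $\Lambda/(4\Lambda-1)\le1/e$. Hence $\Pr(\Gamma_K>5\Lambda^2)\le e^{-\Lambda}$.

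Let $D_v=\{s:\xi_{v,s}\le\Lambda\max_kg^v_k(s)\}$. Given the environment, its expected size is at most $\Lambda\Gamma_K$. Let $\mathcal G$ be the event that:

- the minimum in Step 1 is at most $\Lambda$ for every $k$;
- $|D_v|\le11\Lambda^3$ for every $v$;
- at most $17\Lambda n_v$ states satisfy $\xi_{v,s}\le8\Lambda f^v_k(s)$, for every $v$ and $k\in v$.

There are at most $K\Lambda$ pairs $(v,k)$ with $k\in v$. By (F2) and a union bound, $\Pr(\mathcal G^c)\le4K\Lambda e^{-\Lambda}\le1/T$.

**Step 3: the cover.** Call $(v,s)$ *missed* if some $k\in v$ has both $g^v_k(s)>8f^v_k(s)$ and $\xi_{v,s}\le\Lambda g^v_k(s)$. Create one spell for each $v$ and $s\in D_v$. Its price is $M$ if the pair is missed, and $17\Lambda n_v$ otherwise.

Assign phase $k$ to $(v,s)=(v_k,y_k)$. On $\mathcal G$, we have $\xi_{v,s}\le\Lambda g^v_k(s)$, so $s\in D_v$. If the pair is not missed, then $\xi_{v,s}\le8\Lambda f^v_k(s)$, and hence $\rho_k(s)\le17\Lambda n_v$. In any case $\rho_k(s)\le M$. Each phase lies in at most $\Lambda$ blocks, so the spells cover $y$.

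Since $\sum_vn_v\le M+2K\Lambda$, on $\mathcal G$ we obtain

$$\Pi\le187\Lambda^4(M+2K\Lambda)+M\cdot\#\{\text{missed pairs}\}.\tag{4}$$

**Step 4: missed pairs require information.** Fix $v$ and omit it from $f$ and $g$. Let $\tau_s$ be the first $k\in v$ with $g_k(s)>8f_k(s)$, or $\infty$ if there is none. By optional stopping,

$$\theta_v:=\mathbb E\sum_{s:\tau_s<\infty}g_{\tau_s}(s)=\Pr(e_v\in\mathcal S,\ \tau_{e_v}<\infty).$$

Given the environment, $(v,s)$ is missed with probability at most $\Lambda\mathbf 1\{\tau_s<\infty\}\max_{k\ge\tau_s}g_k(s)$. By (F3), the expected number of missed pairs in $v$ is at most

$$\Lambda^2\theta_v+\Lambda Me^{-\Lambda}.\tag{5}$$

We bound $\theta_v$ by betting. At time $\tau_s$, stake $f_{\tau_s}(s)$ on a claim that pays $\mathbf 1\{s\in C_v\}$. Process the bets in time order, breaking ties in a fixed way. Accept them as long as the total stake remains at most $1/2$. The wealth is

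$$\Psi_k=1+\sum_{s\text{ accepted},\ \tau_s\le k}\big(f_k(s)-f_{\tau_s}(s)\big)\ge\tfrac12.$$

It equals one in the first phase of $v$. The forecasts are martingales under $\mu$, so $\Psi_{k+1}/\Psi_k$ satisfies the hypothesis of (F1). Its value $\Psi$ in the last phase of $v^+$ thus obeys $\mathbb E\log\Psi\le\sum_{k\in v^+}I_k$, where $I_K=0$.

In that phase, the records determine $C_v$. Hence $\Psi=1-Y'+X'$, where $Y'\le1/2$ is the accepted stake and $X'$ counts the accepted bets that win. It follows that

$$\log\Psi\ge\mathbf 1\{X'\ge1\}\log2-2Y'.$$

The total proposed stake $Y$ has mean at most $\theta_v/8$. All bets are accepted when $Y\le1/2$, and $e_v\in C_v$. Therefore $\Pr(X'\ge1)\ge\theta_v-\Pr(Y>1/2)\ge3\theta_v/4$, and

$$\mathbb E\log\Psi\ge\Big(\frac34\log2-\frac14\Big)\theta_v\ge\frac{\theta_v}4.$$

At each level, a phase lies in $v^+$ for at most two blocks $v$. Thus $\sum_v\theta_v\le8\Lambda I$. Combining this with (4) and (5) proves the lemma. □

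### A.4 Analysis of one phase

Condition on the environment, the clocks and all earlier phases. The losses and indices of the current phase are then fixed. Suppose it has $n$ rounds. With $U_s$ taken before any reset, define

$$a=\frac{\lambda\Lambda}\eta,\qquad X(s)=\frac{L_k(s)}B,\qquad h(s)=X(s)+aU_s.$$

Let $V=\min_sh(s)$, and let $J$ be the minimizer. Also set

$$A=\sum_t\big(c_t+\bar x_t-2\eta\bar x_t^2\big),\qquad G=V-A.$$

Let $\gamma=0$ for SFA-3 and $\gamma=4\kappa$ for SFA-1.

**Lemma 2 (Loss and flags).** *We have $A\le5n$ and $\mathbb E\sum_t\ell_t(p_t)/B\le\mathbb EA+\gamma n$. With probability at least $1-(2M+1)e^{-\Lambda}$, we also have $G\ge0$, the state $J$ is flagged, and every flagged $s$ satisfies*
$$h(s)\le V+\frac{4G}{\lambda-11}.$$

*Proof.* The parameter choices give $q_t(s)\ge w_t(s)/2$ and $q_t(s)\ge\lambda\eta_s$. Hence $|\lambda\eta_s\hat x_t(s)|\le1$, $|\tilde x_t(s)|\le2|\hat x_t(s)|$ and $|\bar x_t|\le4$. In particular, $A\le5n$.

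*Expected loss.* Write $d_t(s)=x_t(s)-c_t$. Given the past and $c_t$,

$$\mathbb E\bar x_t^2\le4\sum_s\frac{w_t(s)^2d_t(s)^2}{q_t(s)}\le8\sum_sw_t(s)d_t(s)^2.$$

Under the same conditioning, it follows that

$$\mathbb E\big[c_t+\bar x_t-2\eta\bar x_t^2\big]\ge\langle w_t,x_t\rangle-\sum_sw_t(s)d_t(s)^2\Big(\frac{\lambda\eta_s}{q_t(s)}+16\eta\Big).\tag{6}$$

For SFA-1, the subtracted term is at most $2\lambda\eta Z+16\eta\le3\kappa$. The expected normalized loss is $\langle q_t,x_t\rangle\le\langle w_t,x_t\rangle+\kappa$. This proves the claim with $\gamma=4\kappa$.

For SFA-3, the bracket in (6) is at most $2\lambda\eta Z+16\eta\le1/32$. Averaged over $s'_t$, the subtracted term is at most $\mathbb Ed^2/32$, where $d=x_t(s''_t)-x_t(s'_t)$. By (1),

$$\frac{\ell_t(p_t)}B\le\frac{x_t(s'_t)+x_t(s''_t)}2-\frac1B\log\cosh\frac{Bd}2.$$

The quantity $B^{-1}\log\cosh(Bd/2)$ is nondecreasing in $B$, and $B>1/2$. It is therefore at least $2\log(1+d^2/32)\ge d^2/32$. This proves the claim with $\gamma=0$.

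*Good event.* The index is the best position in $H+2$ lists, so

$$\sum_s1/\Delta_k(s)\le(H+2)(1+\log M)\le\Lambda^2.\tag{7}$$

Splitting at $E_s=1$ gives $\mathbb E[1/U_s]\le(1+\log(1+\Delta_k(s)))/\Delta_k(s)$. Thus $\mathbb EZ\le\Lambda^3$, and by (F2) a reset has probability at most $e^{-\Lambda}$.

Set $W(s)=\eta_s\sum_t\hat x_t(s)^2$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, both variables

$$\exp\Big(\pm\eta_s\sum_t\big(\hat x_t(s)-d_t(s)\big)-\eta_sW(s)\Big)$$

have mean at most one. With the stated probability, there is thus no reset and $|\hat h(s)-h(s)|\le r(s)$ for every $s$. On this event, the minimizer $J$ is flagged.

*Flags.* The update preserves $\sum_s\omega(s)=1$, and $\eta_s|\bar x_t-\tilde x_t(s)|\le4\eta+2/\lambda\le1/2$. Taking logarithms in $\omega(s)\le1$ gives

$$\sum_t\big(\bar x_t-\tilde x_t(s)\big)\le\frac{\log M}{\eta_s}+\eta_s\sum_t\big(\bar x_t-\tilde x_t(s)\big)^2\le\frac\Lambda{\eta_s}+2\eta\sum_t\bar x_t^2+8W(s).$$

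Equivalently,
$$A+(\lambda-8)W(s)\le\sum_t(c_t+\hat x_t(s))+\Lambda/\eta_s.$$
On the good event, the sum on the right is at most $X(s)+r(s)$. Since $r(s)=W(s)+\Lambda/\eta_s$, we obtain

$$(\lambda-9)\,r(s)\le h(s)-A=h(s)-V+G.\tag{8}$$

Taking $s=J$ gives $G\ge0$. A flagged state satisfies $h(s)-V\le2r(s)+2r(J)$. Substituting (8) for both radii gives $(\lambda-11)(h(s)-V)\le4G$. □

**Lemma 3 (Exponential perturbations).** *For every state $s$,*

$$\mathbb E\big(V-X(s)-a\big)_+=a\Delta_k(s)\Pr(J=s).$$

*Moreover, $N:=\sup_{u\ge0}\big[\#\{s:h(s)\le V+u\}-2\Lambda^2u/a\big]$ satisfies $\mathbb EN\le2$.*

*Proof.* Condition on the other perturbations. Set $b=a\Delta_k(s)$ and $u=(\min_{s'\ne s}h(s')-X(s)-a)_+$. Then $(V-X(s)-a)_+=\min\{bE_s,u\}$. Its mean is $b(1-e^{-u/b})$, which is $b$ times the conditional probability that $J=s$.

For the second claim, realize $h(s)$ as the first point after $X(s)+a$ of a Poisson process of rate $1/(a\Delta_k(s))$, independently for each $s$. Then $V$ is a stopping time. The number $N'(u)$ of points of all the processes in $(V,V+u]$ is therefore a Poisson process. By (7), its rate $\nu$ is at most $\Lambda^2/a$.

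The count in the definition of $N$ is at most $1+N'(u)$. Ville's inequality for the martingale $\exp\{N'(u)-(e-1)\nu u\}$ gives $\Pr(N>1+x)\le e^{-x}$. Integrating over $x$ completes the proof. □

### A.5 Proof of Theorem 2

Condition on an environment and clocks in $\mathcal G$, so that the path $y$ and its cover are fixed. Add the subscript $k$ to the quantities of Appendix A.4. Let $F_k$ be the number of flags in phase $k$.

Consider a spell $(v,s,u)$. Let $k_1<k_2<\cdots$ be the phases assigned to it in which $s$ is flagged. Then $\Delta_{k_1}(s)\le u$. After phase $k_i$, the state moves to the front, and each later flag pushes it back by at most one position. Hence $\Delta_{k_{i+1}}(s)\le F_{k_i}+\dots+F_{k_{i+1}-1}$. Summing over spells gives

$$\sum_{k:\,y_k\text{ flagged}}\Delta_k(y_k)\le\Pi+11\Lambda^4\sum_kF_k.\tag{9}$$

Let $\mathcal E$ be the event that the high-probability conclusions of Lemma 2 hold in every phase. Its failure probability $\delta\le3KMe^{-\Lambda}$ satisfies $5T\delta\le1$ and $KM\delta\le1$. On $\mathcal E$,

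$$F_k\le N_k+\frac{8\Lambda^2G_k}{a(\lambda-11)}\le N_k+\frac{G_k}{11a\Lambda^4}.$$

Also, $J_k$ is flagged on $\mathcal E$. Lemma 3 and (9) now give

$$\begin{aligned}\mathbb E\sum_k\big(V_k-X_k(y_k)-a\big)_+&=a\,\mathbb E\sum_k\Delta_k(y_k)\mathbf 1\{J_k=y_k\}\\&\le a\big(KM\delta+\Pi+22\Lambda^4K\big)+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_kG_k\Big].\end{aligned}$$

On $\mathcal E$, use $A_k-X_k(y_k)\le a+(V_k-X_k(y_k)-a)_+-G_k$. On its complement, use $\sum_kA_k\le5T$. The terms involving $G_k$ cancel, and Lemma 2 yields

$$\frac1B\,\mathbb E\Big[\sum_t\ell_t(p_t)-\sum_kL_k(y_k)\Big]\le\gamma T+1+a\big(\Pi+24\Lambda^4K\big).$$

Outside $\mathcal G$, the left side is at most $T$. Averaging over the environment and the clocks, Lemma 1 gives

$$\mathbb E\,\mathrm{Reg}/B\le\gamma T+2+Ca\Lambda^5\Xi.$$

For SFA-3, $\gamma=0$ and $a=O(\Lambda^{16})$. For SFA-1, $\gamma=O(\Lambda^9\sqrt{\Xi/T})$ and $a=O(\Lambda^7\sqrt{T/\Xi})$. These are the two claimed bounds. □

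### A.6 Proof of Theorem 3

Draw the schedule from $\mu$, and let $j_k$ be the source replaced after phase $k$. We hide a leader $z_k$ in one of two ways.

- *Retiring leaders.* Rank the snapshots in order of retirement, so that $z_k=j_k$ for $k<K$. This adapts the construction of Shayestehmanesh et al. (2019).
- *Arriving leaders.* Put a uniformly random initial state on top. Insert each new snapshot at the top or bottom according to a fair coin. For $k\ge2$, given the earlier coins and the records, $z_k$ is uniform over the new snapshot and the best survivor. No future replacement is consulted, so $I=0$.

Batches have size one. We reveal the earlier leaders and coins after each phase, which can only help the learner. In any spare round, all states predict $1/2$ and the label is fair.

**Part (a).** Let the states predict distinct constants, and draw $n$ labels per phase from the leader's prediction. The expected excess log loss in a phase is at least the conditional mutual information between $z_k$ and those labels. As $n\to\infty$, this tends to the conditional entropy of $z_k$.

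Arriving leaders give $\log M+(K-1)\log2$. Retiring leaders give the entropy $\mathsf H$ of $\mu$, and have $I\le\mathsf H$. If $\iota>0$, use retiring leaders with probability $\iota/\mathsf H$, and only spare rounds otherwise. Then $I\le\iota$, and the lower bound tends to $\iota$.

**Part (b).** We use two environments. In the first, take $z_k=j_k$ for $k<P$, and let $z_P$ be an independent uniform source. Rank these $P$ snapshots on top, in that order, and put only spare rounds in later phases. This gives $P$ phases with $m$ equally likely candidates each, and $I\le(P-1)\log m\le\iota$.

In the second, use arriving leaders with $z_1$ uniform over two states. This gives $K$ phases with two candidates each.

*Three evaluations.* Let $c>0$ be $\log2$ minus the binary entropy of $\epsilon$. In the second environment, give each phase one round. The candidates predict $\epsilon$ and $1-\epsilon$, and the label is drawn from the leader. The regret is at least $cK$.

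In the first environment, give each of the $P$ phases $m$ rounds. The leader predicts $\epsilon$ or $1-\epsilon$ according to a fresh fair coin, and the label is drawn from its prediction. All other states predict $1/2$. By round $i$ of the phase, the learner has evaluated the leader with probability at most $3i/m$.

Until that happens, the expected excess loss is at least $c$ per round. Afterward it is nonnegative. The regret is therefore at least

$$cP\sum_{i\ge1}(1-3i/m)_+\ge cP(m-3)/6.$$

Since $P\le K$, the larger of the two bounds is at least a constant multiple of $c(K+mP)$.

*One evaluation.* We use the following result, established in the proof of Theorem 5.1 of Auer et al. (2002). For $n\ge2$ arms and $\tau$ rounds, there is $\zeta>0$ with this property. If a uniformly hidden arm has independent Bernoulli$(1/2-\zeta)$ losses and the others have Bernoulli$(1/2)$ losses, every bandit algorithm has expected regret at least $\min\{\sqrt{n\tau},\tau\}/20$ to the hidden arm.

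With label $1$ and predictions in $\{\epsilon,1-\epsilon\}$, log loss realizes these losses up to a shift and the scale $\log((1-\epsilon)/\epsilon)$. Give noncandidates the larger loss in every round, so following them never helps.

Use $\tau=\lfloor T/P\rfloor\ge m$ rounds per phase in the first environment, and $\tau=\lfloor T/K\rfloor$ in the second. Up to the scale, the regrets are at least $\sqrt{mPT/2}/20$ and $\sqrt{KT/2}/20$. Taking the larger proves the claim. □

### A.7 Proof of Proposition 1

Let $\beta=1/(2-2\epsilon)<1$. Give every phase $n=\lceil2\log m/\log(1/\beta)\rceil$ rounds of batch size one. Draw a source $j$ uniformly from $\{1,\dots,m-1\}$. Rank the odd-phase snapshots of source $m$ first, and source $j$ next. The leader is then $\mathrm T_m$ in odd phases and $\mathrm T_j$ in even phases.

The leader assigns probability $1-\epsilon$ to the true label. Every other state independently assigns it $\epsilon$ or $1-\epsilon$ with equal probability. Its likelihood ratio to the leader thus has mean $\beta$ in each round.

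With batch size one, (1) is an equality. The algorithm's total loss is therefore $-\log\mathbb E_Qe^{-\text{path loss}}$, where $\mathbb E_Q$ averages over the Markov chain with transitions $Q_t$. By Jensen's inequality,

$$\mathbb E[\mathrm{Reg}\mid j]\ge-\log\mathbb E_Q\,\beta^{\#\{\text{rounds in which the chain is not at the leader}\}}.$$

Pair each odd phase with the following even phase. For a given pair, let $\phi_i(j)$ be the expected factor from the even phase when the chain is at $\mathrm T_m$ in round $i$ of the odd phase. The chain either avoids $\mathrm T_m$ throughout the odd phase or has a first visit to it. Whatever its earlier history, the expected factor from the pair is therefore at most

$$\psi(j)=\beta^n+\sum_{i=1}^n\phi_i(j).$$

A trajectory can spend more than half of the even phase at no more than one source. The average of $\phi_i(j)$ over $j$ is thus at most $1/(m-1)+\beta^{n/2}$. Since $\beta^{n/2}\le1/m$, the average of $\psi(j)$ is at most $(2n+1)/(m-1)$.

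Multiplying over pairs and applying Jensen's inequality to each factor gives

$$\mathbb E\,\mathrm{Reg}\ge\Big\lfloor\frac K2\Big\rfloor\log\frac{m-1}{2n+1},$$

which is the stated bound. □
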